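# Near-Optimal Sampling and Adaptivity Gaps for Adaptive Submodular Maximization over Independence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Yuan showed that sampling each item with probability $r$ loses a factor of $1/r$ in policywise submodular maximization, over any independence system and any prior. We ask how much better a well-chosen sample can be. In the extreme case the sample is a single feasible set, and its loss is the *adaptivity gap*. For arbitrary constraints, constant bounds on this gap were known only for independent or nearly independent states. We prove that the gap is at most $27/2$ for every monotone *policy-adaptive submodular* function, however the states are correlated. For *policywise submodular* functions we show that the gap is $\tilde\Theta(n^{1/3})$, where $n$ is the number of items. For this class we also determine the loss of the best sample, at every rate $r$ and rank $k$, up to a factor of $O(\log k)$. It is $\min\{1/r,\sqrt{k\log(2/r)},k\}$. Thus uniform sampling is optimal down to a rate of about $1/\sqrt k$, and far from optimal below it.

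## 1. Introduction

Adaptive submodular maximization (Golovin and Krause 2011) models tasks in which items are selected one by one and each selection reveals a random state. Active learning and viral marketing are the standard examples. The ground set is often too large to process, so one first discards most of it. Tang and Yuan (2021) measured the cost of doing so at random. They introduced policywise submodularity and proved that, under this condition, a sample at rate $r$ keeps an $r$ fraction of the optimal utility, whatever the constraint.

This guarantee is weakest when data reduction is most needed. A policy selects at most $k$ items, where $k$ is the rank of the constraint, yet a uniform sample of $k$ items is only promised a $k/n$ fraction of the optimum. For independent states and a monotone submodular utility, a well-chosen feasible set keeps half of the optimum (Bradac et al. 2019). Correlated states are the main reason for the adaptive framework, and this raises the following question:

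*When states are correlated and the constraint is an arbitrary independence system, how much of the optimal utility can a small sample, or a single feasible set, retain?*

Tang and Yuan compare three notions of diminishing returns. We answer the question for all three, up to constant or logarithmic factors, and the answers are very different.

**Overview of Results.** The table gives the worst-case adaptivity gap of monotone utilities over independence systems.

| Utility | In terms of $n$ | In terms of $k$, for $n=k^{O(1)}$ |
|---|---|---|
| Policy-adaptive submodular (Theorem 1) | at most $27/2$ | at most $27/2$ |
| Policywise submodular (Theorem 2) | $\tilde\Theta(n^{1/3})$ | $\tilde\Theta(\sqrt k)$ |
| Adaptive submodular (Proposition 2) | $\Theta(\sqrt n)$ | $\Theta(k)$ |

The first two rows are our main results. The third is elementary and is included for comparison.

Theorem 1 extends the constant adaptivity gap of Gupta et al. (2017) to correlated priors, with no dependence on the strength of the correlations. It replaces the loss $n/k$ of a uniform sample by a constant. It also turns every approximation algorithm for deterministic monotone submodular maximization into one for the adaptive problem.

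Theorem 2 shows that no such result holds under policywise submodularity, although the two notions have the same sampling gap. It also gives the trade-off between sample size and loss. Its upper bounds do not require monotonicity and allow negative utilities. Its lower bounds are monotone.

## 2. Related Works

For independent states and monotone submodular utilities, the adaptivity gap is $e/(e-1)$ over matroids (Asadpour and Nazerzadeh 2016). Over prefix-closed constraints, Gupta et al. (2017) proved a bound of 3, and Bradac et al. (2019) proved the tight bound of 2. For dependent states, Tang (2019) obtained a bound that grows as a measure of independence tends to zero. Under a cardinality constraint, Fujii and Sakaue (2019) bounded the gap through a supermodularity ratio, which can give a factor of $k$, and Esfandiari et al. (2021) studied the number of rounds of adaptivity.

For viral marketing with full-adoption feedback and a cardinality constraint, D'Angelo et al. (2023) proved a gap of at most $\lceil n^{1/3}\rceil$. This was improved to $O(\log n/\log\log n)$ by de Azevedo and Hennebelle (2026), who also proved $5\sqrt k$ for undirected graphs and matroids. These results concern one objective and do not cover general independence systems.

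We use several known ideas. Taking a random path of the optimal decision tree is due to Gupta et al. (2016). Lemma 2 is a version of the deletion argument behind the sampling bounds of Fujii and Kashima (2016) and Tang and Yuan (2021). Lemma 4 uses the standard exponential-moment bound on selection bias, as in Russo and Zou (2016). The rank functions in our lower bound adapt the expander matroids of Balcan and Harvey (2018), and the states use additive secret sharing (Ito et al. 1989).

## 3. Preliminaries

We write $Z+e$ for $Z\cup\{e\}$. Logarithms are to base 2 unless written $\ln$.

### 3.1. Independence System

An independence system on a set $V$ of $n\ge2$ items is a nonempty downward-closed family $\mathcal I$ of *feasible* sets. Its rank is the largest size of a feasible set, and $k$ denotes an upper bound on the rank. For $S\in\mathcal I$ and $R\subseteq V$, let $\mathcal I^R_S=\{X\subseteq R\setminus S: X\cup S\in\mathcal I\}$.

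### 3.2. Items and States

A random realization $\Phi$, drawn from a known prior, gives each item a state from a finite set. A partial realization $\psi$ lists the states of the items in $\mathrm{dom}(\psi)$. It is *consistent* if it has positive probability, and we condition only on consistent partial realizations. We write $p_e(\cdot\mid\psi)$ for the conditional law of $\Phi(e)$.

### 3.3. Policies

A policy is a possibly randomized decision tree that selects items and observes their states. The utility is a real function $f(S,\Phi)$. We put $\bar f(S)=\mathbb E f(S,\Phi)$ and assume $\bar f(\emptyset)=0$. If $\pi$ selects the set $V(\pi,\Phi)$, define
$$\Delta(\pi\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup V(\pi,\Phi),\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\psi\big].$$
Here $\pi$ starts from its root and does not see $\psi$. We define $\Delta(e\mid\psi)$ for a single item in the same way, and put $\Delta(\pi)=\Delta(\pi\mid\emptyset)$. By the tower rule, $\Delta(\pi\mid\psi)$ is the expected sum of the marginals of the selected items, each conditioned on $\psi$ and on the earlier observations.

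For $\mathrm{dom}(\psi)\in\mathcal I$, let $F(R\mid\psi)\ge0$ be the maximum of $\Delta(\pi\mid\psi)$ over policies that always select a set in $\mathcal I^R_{\mathrm{dom}(\psi)}$. Then $F(T)=F(T\mid\emptyset)$ is the optimal utility on the sample $T$, and $F(V)$ is the optimal utility on the full data set.

### 3.4. Notions of Submodularity and Gaps

**Definition 1.** Let $\psi^a\subseteq\psi^b$ range over consistent partial realizations. The utility $f$ is:

- *monotone* if $\Delta(e\mid\psi^a)\ge0$ for all $e$;
- *adaptive submodular* (Golovin and Krause 2011) if $\Delta(e\mid\psi^a)\ge\Delta(e\mid\psi^b)$ for all $e\notin\mathrm{dom}(\psi^b)$;
- *policy-adaptive submodular* (Fujii and Kashima 2016) if $\Delta(\pi\mid\psi^a)\ge\Delta(\pi\mid\psi^b)$ for all policies $\pi$ that avoid $\mathrm{dom}(\psi^b)$;
- *policywise submodular* with respect to $\mathcal I$ (Tang and Yuan 2021) if $\max_\pi\Delta(\pi\mid\psi^a)\ge\max_\pi\Delta(\pi\mid\psi^b)$ whenever $\mathrm{dom}(\psi^b)\in\mathcal I$ and $R\subseteq V$, where both maxima are over policies restricted to $\mathcal I^R_{\mathrm{dom}(\psi^b)}$.

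The third condition implies the second and the fourth.

**Definition 2.** The *adaptivity gap* of an instance is $F(V)/\max_{S\in\mathcal I}F(S)$. If $r\le1$ and $rn$ is at least the rank, its *best-sample gap at rate $r$* is $F(V)/\max_{|T|\le rn}F(T)$. Let $\Gamma(r,k)$ be the supremum of the best-sample gap over policywise submodular instances of rank at most $\min\{k,rn\}$.

For monotone $f$ and feasible $S$ we have $F(S)=\bar f(S)$, so this is the usual adaptivity gap. The best-sample gap never exceeds the adaptivity gap. Proofs omitted from the main text are in the Appendix.

**Lemma 1.** *Let $f$ be policywise submodular.*

1. *If $\psi\subseteq\psi'$ and $\mathrm{dom}(\psi')\in\mathcal I$, then $F(R\mid\psi')\le F(R\mid\psi)$.*
2. *If $s\notin\mathrm{dom}(\psi)$, $\mathrm{dom}(\psi)+s\in\mathcal I$ and $o\sim p_s(\cdot\mid\psi)$, then $F(R+s\mid\psi)\ge\Delta(s\mid\psi)+\mathbb E_oF(R\mid\psi+(s,o))$.*

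## 4. Adaptivity Gaps for a Policy-adaptive Submodular Function

**Theorem 1.** *Let $f$ be monotone and policy-adaptive submodular with respect to an arbitrary prior. For every independence system, some $S\in\mathcal I$ satisfies $\bar f(S)\ge\frac2{27}F(V)$.*

The proof splits the steps of an optimal policy into two tracks. Only the first track steers the decision tree. If the second track adds little utility, policy-adaptive submodularity forces it to say little about the states of the first. The first track can then be generated in advance.

### 4.1. Simulating a Decision Tree

Suppose that a policy $\sigma$ labels each selection *kept* or *dropped* before it sees the state. Its *simulation* $\sigma^\circ$ on top of $\psi$ follows $\sigma$, but does not select a dropped item. Instead it draws that item's state from the posterior given $\psi$ and all states observed or drawn so far. If these become inconsistent, $\sigma^\circ$ may continue in any way that does not return to an earlier item or to $\mathrm{dom}(\psi)$.

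**Lemma 2.** *If $f$ is policy-adaptive submodular and $\sigma$ avoids $\mathrm{dom}(\psi)$, then $\Delta(\sigma^\circ\mid\psi)$ is at least the expected sum of the marginals of the kept items in a run of $\sigma$ on top of $\psi$.*

Fix an optimal deterministic policy $\pi$ that stops on inconsistent observations. We define a process with three lists of item–state pairs, all initially empty: a *guide* $\gamma$ and two tracks $A$ and $B$. A *history* $x$ records all coins and states generated so far. At $x$, let $s_x$ be the item that $\pi$ selects after observing $\gamma$. If there is none, the process stops. Otherwise it performs one of two rounds.

- With probability $2/3$, an *$A$-round*: the item $s_x$ receives a state, which is appended to both $A$ and $\gamma$.
- With probability $1/3$, a *$B$-round*: a fictitious state drawn from $p_{s_x}(\cdot\mid\gamma)$ is appended to $\gamma$. If $L(x)\le3/2$, the item also receives a second state, which is appended to $B$ only.

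The number $L(x)$ is the product, over the $A$-rounds of $x$, of the ratios
$$\frac{p_s(o\mid A\cup B)}{p_s(o\mid A)},$$
where $(s,o)$ is the pair appended in that round and $A,B$ are the lists just before it. If $A\cup B$ is inconsistent, we set $p_s(\cdot\mid A\cup B)=p_s(\cdot\mid A)$.

We use four laws for the process. They differ only in the posteriors from which the tracks receive their states.

| Law | $A$-states given | $B$-states given | A policy with this law |
|---|---|---|---|
| $Q$ | $A\cup B$ | $A\cup B$ | $\sigma$: selects both tracks |
| $P$ | $A$ | $A\cup B$ | selects $A$, draws the $B$-states |
| $Q'$ | $A\cup B$ | $B$ | $\sigma_1$: selects $B$, draws the $A$-states |
| $P'$ | $A$ | $B$ | $\sigma_2$: selects $B$, draws the $A$-states |

Writing $Q(x)$ for the probability of reaching $x$, and likewise for the other laws, we have
$$Q(x)=L(x)P(x),\qquad Q'(x)=L(x)P'(x).\tag{1}$$

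All sums below run over histories at which the process has not stopped, and terms of probability zero are omitted. Put $w(x)=\Delta(s_x\mid A_x)$ and $v(x)=\Delta(s_x\mid A_x\cup B_x)$. Then $0\le v(x)\le w(x)$.

The evolution of the coins, $\gamma$ and $A$ does not use $B$. Under both $P$ and $Q$ it is a run of the simulation $\pi^\circ$ that drops each step of $\pi$ with probability $1/3$. We may therefore define
$$W=\sum_xP(x)w(x)=\sum_xQ(x)w(x),\qquad U=\sum_xQ(x)v(x),\qquad U_1=\sum_{x:\,L(x)\le3/2}Q(x)v(x).$$

### 4.2. Upper Bound of $27/2$

The next lemma is where we use the hypothesis for *all* policies. We apply it to policies that stop as soon as their observations become less likely given $B$.

**Lemma 3.** $U\le\sum_xP(x)\min\{1,L(x)\}\,w(x)$.

*Proof:* Call a history a *record* if its value of $L$ is strictly smaller than that of every proper prefix. The empty history is a record, with $L=1$. For a record $x$, let $H(x)$ be the set of unstopped histories whose last record prefix is $x$, including $x$ itself if it is unstopped. These sets partition the unstopped histories, and
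$$L(x)\le\min\{1,L(y)\}\quad\text{for }y\in H(x).\tag{2}$$

Fix a record $x$ with $Q(x)>0$. Let $\sigma_x$ continue $\sigma$ from $x$ and stop at the next record. Keep its $A$-selections, drop its $B$-selections, and let $\sigma_x^\circ$ be its simulation on top of $A_x\cup B_x$. After an inconsistency, $\sigma_x^\circ$ follows the convention of Section 4.1. Lemma 2 gives
$$\Delta(\sigma_x^\circ\mid A_x\cup B_x)\ge\frac23\sum_{y\in H(x)}\frac{Q(y)}{Q(x)}v(y).$$
Now run the same policy $\sigma_x^\circ$ when $\Phi$ is conditioned only on $A_x$. Its run has law $P(\cdot\mid x)$, so
$$\Delta(\sigma_x^\circ\mid A_x)=\frac23\sum_{y\in H(x)}\frac{P(y)}{P(x)}w(y).$$
By policy-adaptive submodularity, the second quantity is at least the first. Multiplying by $Q(x)=L(x)P(x)$ yields
$$\sum_{y\in H(x)}Q(y)v(y)\le L(x)\sum_{y\in H(x)}P(y)w(y).$$
This also holds if $Q(x)=0$. Sum over the records and apply (2). $\Box$

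*Proof of Theorem 1:* We have $\Delta(\pi^\circ)=\frac23W$, and Lemma 2 gives $\Delta(\pi^\circ)\ge\frac23F(V)$. Hence $W\ge F(V)$.

The policy $\sigma$ has utility $\frac23U+\frac13U_1$. The same set is selected by first running $\pi^\circ$ to its end and then carrying out the $B$-selections in order. Monotonicity therefore gives $\Delta(\sigma)\ge\Delta(\pi^\circ)$, that is,
$$W-U\le U_1/2.\tag{3}$$

Every $\ell\ge0$ satisfies $\ell\cdot\mathbf 1[\ell\le3/2]\ge3\min\{1,\ell\}-2\ell$. Apply this to $L(x)$, multiply by $P(x)w(x)$ and sum. By (1) and Lemma 3,
$$\sum_{x:\,L(x)\le3/2}Q(x)w(x)\ge3U-2W.$$
Replacing $w$ by $v$ lowers the left side by at most $W-U$. Together with (3), this gives
$$U_1\ge W-4(W-U)\ge W-2U_1,\qquad\text{so}\qquad U_1\ge W/3.$$

The policy $\sigma_1$ is the simulation of $\sigma$ that drops the $A$-selections, so $\Delta(\sigma_1)\ge U_1/3$ by Lemma 2. Using (1) and the nonnegativity of marginals,
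$$\Delta(\sigma_1)=\frac13\sum_{L(x)\le3/2}Q'(x)\Delta(s_x\mid B_x)\le\frac32\cdot\frac13\sum_{L(x)\le3/2}P'(x)\Delta(s_x\mid B_x)=\frac32\Delta(\sigma_2).$$

Under $P'$ the guide is generated without any real observation. Its set of items $S$ is therefore feasible and independent of $\Phi$. The policy $\sigma_2$ selects a subset of $S$, so monotonicity gives
$$\mathbb E\bar f(S)\ge\Delta(\sigma_2)\ge\tfrac23\cdot\tfrac13\cdot\tfrac13W\ge\tfrac2{27}F(V).\qquad\Box$$

Adaptive submodularity makes $\bar f$ submodular, so we obtain the following reduction.

**Corollary 1.** *Under the assumptions of Theorem 1, the best-sample gap is at most $27/2$ at every admissible rate. Any $\alpha$-approximation algorithm for deterministic monotone submodular maximization over $\mathcal I$, applied to $\bar f$, returns a set of utility at least $\frac{2\alpha}{27}F(V)$.*

## 5. Adaptivity and Sampling Gaps for a Policywise Submodular Function

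**Theorem 2.** *Let $k\ge2$.*

*(a) Every policywise submodular instance has adaptivity gap*
$$O\big(\min\{k,\ \sqrt{k\log n},\ (n\log n)^{1/3}\}\big).$$

*(b) For every $n$, some monotone policywise submodular instance has adaptivity gap $\Omega((n/\log n)^{1/3})$. If $n\ge k^{15}$, some monotone instance of rank at most $k$ has adaptivity gap*
$$\Omega\big(\min\{k,\sqrt{k\log n/\log k}\}\big),$$
*with a utility that is policywise submodular with respect to every independence system on $V$.*

*(c) Let $\beta=\min\{1/r,\sqrt{k\log(2/r)},k\}$. Then $\Omega(\beta/\log k)\le\Gamma(r,k)\le O(\beta)$. Moreover, $\Gamma(r,k)=\Theta(1/r)$ when $r\ge\sqrt{(\log k)/k}$. These lower bounds hold for monotone utilities.*

The next two subsections prove the upper and the lower bounds.

### 5.1. Upper Bound of $\tilde O(\min\{\sqrt k,n^{1/3}\})$

Run an optimal deterministic policy. Let $s_t$ be its $t$-th item, $\Psi_t$ its observations after $t$ steps, and $\Delta_t=\Delta(s_t\mid\Psi_{t-1})$. We pad the run to $k$ steps with empty steps, in which $\Delta_t=0$ and nothing is observed. Define the additive set function
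$$z(R)=\mathbb E\sum_t\Delta_t\mathbf 1[s_t\in R],$$
so that $z(V)=F(V)$. For a fixed set $R$, let
$$d_t(R)=F(R\mid\Psi_{t-1})-F(R\mid\Psi_t),\qquad a_t(R)=\mathbb E[d_t(R)\mid\Psi_{t-1}].$$
By Lemma 1, $0\le d_t(R)\le F(R)$, and $a_t(R)\ge\Delta_t$ if $s_t\in R$. Summing over $t$ gives
$$F(R)\ge z(R).\tag{4}$$
Averaging (4) over a random $R$ recovers the theorem of Tang and Yuan. That argument needs $d_t(R)$ to be nonnegative only in expectation. The next lemma uses the fact that it is nonnegative on every run.

**Lemma 4.** *Partition a nonempty set $X\subseteq V$ into $N$ buckets, and let $\mu$ be the expected number of selected items in $X$. Let $M>0$ satisfy $F(R)\le M$ whenever $R$ is a union of buckets that are all met by one possible run. Then, for $0<\delta\le1/2$,*
$$z(X)\le M\big(1/\delta+2+2\delta\mu\ln(kN)\big).$$

*Proof:* Mark each step with $s_t\in X$ independently with probability $\delta$, and let $\xi_t$ indicate the mark. Let $R_t$ be the union of the buckets of the marked steps after $t$. Thus $R_k=\emptyset$. We evaluate the functions $a_t(\cdot)$ and $d_t(\cdot)$ at these random sets.

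If $t$ is unmarked, then $R_{t-1}=R_t$. If $t$ is marked, then $R_{t-1}\supseteq R_t+s_t$, and Lemma 1 gives
$$F(R_{t-1}\mid\Psi_{t-1})\ge\Delta_t+F(R_t\mid\Psi_{t-1})-a_t(R_t).$$
In both cases,
$$F(R_{t-1}\mid\Psi_{t-1})\ge F(R_t\mid\Psi_t)+d_t(R_t)+\xi_t\big(\Delta_t-a_t(R_t)\big).$$
The coin of step $t$ is independent of the run and of $R_t$. Summing over $t$, and using $a_t,d_t\ge0$ and $2\delta\le1$, we obtain
$$M\ge\mathbb EF(R_0)\ge\delta z(X)-2\delta\,\mathbb E\sum_t\big(\tfrac12a_t(R_t)-d_t(R_t)\big).\tag{5}$$

The sets $R_t$ are determined by the *code* $\Xi\subseteq[k]\times[N]$ that lists the marked steps with their buckets. For each possible code $c$, let $R_t(c)$ be the corresponding fixed sets, and put
$$Y_c=\frac1M\sum_t\big(\tfrac12a_t(R_t(c))-d_t(R_t(c))\big).$$
We have $d_t(R_t(c))\in[0,M]$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore
$$\mathbb E\big[e^{-d_t(R_t(c))/M}\mid\Psi_{t-1}\big]\le e^{-a_t(R_t(c))/(2M)},$$
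and so $\mathbb Ee^{Y_c}\le1$. It follows that
$$\mathbb Ee^{Y_\Xi-|\Xi|\ln(kN)}\le\sum_c(kN)^{-|c|}\le\big(1+\tfrac1{kN}\big)^{kN}\le e.$$
Jensen's inequality gives $\mathbb EY_\Xi\le1+\delta\mu\ln(kN)$. Substituting this into (5) proves the lemma. $\Box$

*Proof of Theorem 2(a):* Let $M$ be any positive upper bound on $\max_{S\in\mathcal I}F(S)$. We may assume $k\le n$. Lemma 1 gives $\Delta_t\le F(\{s_t\})\le M$, so $F(V)\le kM$.

Next apply Lemma 4 with $X=V$, singleton buckets and $\delta=\min\{1/2,(k\ln(kn))^{-1/2}\}$. Since $\mu\le k$, we get $F(V)=O(\sqrt{k\log n})M$.

For the last bound, let $x_e$ be the probability that $e$ is selected. Put $\delta=\min\{1/2,(n\ln n)^{-1/3}\}$ and $X=\{e:x_e\le\delta\}$. Then $\mu\le\delta n$, and Lemma 4 gives $z(X)=O(M/\delta)$. Now apply (4) to the set of selected items $e$ with $z(\{e\})>0$, which is feasible, and average over the run:
$$M\ge\sum_ex_e\max\{z(\{e\}),0\}\ge\delta\,z(V\setminus X).$$
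Hence $F(V)=z(X)+z(V\setminus X)=O(M/\delta)$. $\Box$

*Proof of the upper bound in Theorem 2(c):* We may take $k$ equal to the rank, so $rn\ge k$. The bound $k$ follows from part (a). The bound $2/r$ follows from (4) with a uniform sample of size $\lfloor rn\rfloor$.

Partition $V$ into $N\le3k/r$ buckets of size at most $\lfloor rn/k\rfloor$. The buckets met by one run contain at most $rn$ items in total. Lemma 4, with $\delta=\min\{1/2,(k\ln(kN))^{-1/2}\}$, gives the bound $O(\sqrt{k\log(2k/r)})$. If $1/r>\sqrt k$, this is $O(\sqrt{k\log(2/r)})$. Otherwise the bound $2/r$ suffices. $\Box$

### 5.2. Lower Bound of $\tilde\Omega(\min\{\sqrt k,n^{1/3}\})$

The feasible sets will follow the paths of a tree whose nodes are strings. About once every $m$ useful selections, a random letter is revealed, and the nodes that do not contain it lose almost all their value. An adaptive policy appends that letter to its current node and continues. A sample fixed in advance is ruined by the first letter. The main difficulties are to fit exponentially many nodes into few items, and to ensure that no observation is ever good news.

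**Parameters.** Choose integers $D\ge2$, $1\le h\le D$ and $C\ge2$, and put
$$b=C\lceil D/h\rceil,\qquad m=4b,\qquad k=Dm,\qquad q=k^5,\qquad\bar m=m(1+q+\dots+q^{h-1}).$$
Choose $K\in\{b,k\}$. Assume that $\rho=66K\bar m^2/(C^2n)$ satisfies
$$\rho\le1/2,\qquad\rho^{C/2}\le1/(11q^h).\tag{6}$$

**Proposition 1.** *Under (6), there is a monotone policywise submodular instance with $n$ items and rank at most $k$ such that $F(V)\ge k/8$, while $F(T)\le3m$ whenever $|T|\le k$. If $K=k$, its utility is policywise submodular with respect to every independence system on $V$.*

In particular, every sample of $k$ items loses a factor of at least $D/24$.

**The constraint.** The *nodes* are the strings over $[q]$ of length less than $D$. A *subtree* is a prefix-closed set of nodes, possibly empty. A *path* consists of all prefixes of a string of length $D-1$. A node costs $C$ if its length is divisible by $h$, and costs 0 otherwise. Write $c(J)$ for the total cost of $J$. Every path costs $b$.

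Each node $v$ has a list of $m$ items, called its *draws*, which form the *block* $B_v$. Let $B(J)=\bigcup_{v\in J}B_v$, and let $\mathrm{ex}(J)=m|J|-|B(J)|$. At most $2\,\mathrm{ex}(J)$ draws of $J$ coincide with another draw of $J$. A set is feasible if it lies in $B(P)$ for some path $P$. Put $\Lambda=4(K+1)$.

**Lemma 5.** *The draws can be chosen so that the following hold.*

1. *Every subtree $J$ with $c(J)\le2\Lambda$ has $\mathrm{ex}(J)\le c(J)/2$.*
2. *For every $T$ with $|T|\le k$, some subtree $H$ with at most $k^2$ nodes satisfies $|T\cap B(P\setminus H)|\le b$ for all paths $P$.*

**Rank functions.** For $Z\subseteq V$ and subtrees $J$ and $W$, define
$$\kappa_Z(J)=|Z\setminus B(J)|+c(J)-\mathrm{ex}(J),$$
$$u_W(Z)=\min\{\kappa_Z(J):J\subseteq W\text{ a subtree},\ c(J)\le\Lambda\}.$$
Write $u$ for $u_W$ when $W$ is the whole tree. Then $u_W(\emptyset)=0$ and $u(Z)\le u_W(Z)\le|Z|$. The marginal $u_W(e\mid Z)=u_W(Z+e)-u_W(Z)$ is 0 or 1.

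Call $Z$ *small* if $u(Z)\le K$. A feasible set $Z\subseteq B(P)$ is small, because $u(Z)\le\kappa_Z(P)\le b$.

**Lemma 6.** *Let $Z\subseteq Z'$, and let $W\subseteq W'$ be subtrees.*

1. *Suppose that $u(Z')\le K+1$ and that $J^*$ attains $u(Z')$. Then $c(J^*)\le2u(Z')$, and $u_W(Z)$ is attained by a subtree of $J^*$.*
2. *If $Z'$ is small and $e\notin Z'$, then $u_{W'}(e\mid Z')\le u_W(e\mid Z)$.*
3. *Let $Z$ be small with $u_W(Z)\le k$. Let $\omega$ be uniform in $[q]$, and let $W^+$ consist of $W$ and all nodes not containing $\omega$. Then $u_{W^+}(Z)=u(Z)$ with probability at least $1-k^{-3}$.*

**The prior and the utility.** Draw, all independently, uniform letters $\omega_1,\dots,\omega_D\in[q]$ and thresholds $\theta_0,\dots,\theta_{D-1}$ that are geometric on $\{1,2,\dots\}$ with mean $m$. Put $\theta_D=\infty$.

For $\ell<D$, let $W_\ell$ be the subtree of nodes that miss at least one of $\omega_1,\dots,\omega_\ell$. Let $W_D$ be the whole tree. For small $Z$, define
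$$t_\ell(Z)=u_{W_\ell}(Z)-u(Z),\qquad\lambda(Z)=\min\{\ell:t_\ell(Z)<\theta_\ell\}.$$
We call $\lambda=\lambda(Z)$ the *level* of $Z$, and put
$$g(Z)=u(Z)+\sum_{\ell\le\lambda}\min\{t_\ell(Z),\theta_\ell\}=u_{W_\lambda}(Z)+\sum_{\ell<\lambda}\theta_\ell,$$
$$Y_Z=(\theta_0,\omega_1,\dots,\theta_{\lambda-1},\omega_\lambda).$$
By Lemma 6(2), the functions $t_\ell$, $\lambda$ and $g$ are nondecreasing on small sets. Hence $Y_Z$ determines $Y_{Z'}$ for every $Z'\subseteq Z$.

Each $Y_Z$ takes finitely many values, so we can encode it in a finite cyclic group. Independently for every nonempty small $Z$, split $Y_Z$ into $|Z|$ uniformly random shares with sum $Y_Z$, and give one share to each item of $Z$. The state of an item is the list of its shares.

The states of a small set $Z$ thus reveal $Y_Z$ and otherwise only independent noise. Given $Y_Z$, the later letters and thresholds have their prior law. If $\lambda<D$, the remainder $\theta_\lambda-t_\lambda(Z)$ is again geometric with mean $m$.

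Finally, let $G(y)=y-y^2/(2k)$ for $0\le y\le k$, and $G(y)=k/2$ for $y>k$. Set $f(Z,\Phi)=G(g(Z))$ if $Z$ is small, and $f(Z,\Phi)=k/2$ otherwise. This utility depends only on the states of $Z$, and it is nondecreasing in $Z$ on every realization. In particular, it is monotone.

**Lemma 7.** *The utility $f$ is policywise submodular with respect to every independence system whose sets are all small. If $K=k$, this holds for every independence system.*

*Proof of Proposition 1:* By Lemma 7, it remains to prove the two utility bounds.

*The full data set.* Start at the root $v_1$. At the node $v_i$, select the items of $B_{v_i}$ not yet selected, and let $Z_i$ be the set selected so far. Then append to $v_i$ the first revealed letter that it lacks, or an arbitrary letter if it lacks none. Continue for $D$ blocks, and let $P$ be the resulting path.

Let $\ell$ be the level before block $i$, and put $y_i=u_{W_\ell}(Z_i)-u_{W_\ell}(Z_{i-1})\le m$. This number is known before the block is selected. The block raises $g$ by at least
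$$X_i=\min\{y_i,\ \theta_\ell-t_\ell(Z_{i-1})\}.$$
The conditional expectation of $X_i$ is at least $m(1-(1-1/m)^{y_i})\ge y_i/2$.

By Lemma 6(3), with probability at least $1-Dk^{-3}$ no block raises the level by more than one. On this event, each $v_i$ contains all letters revealed before its block, so $v_i\notin W_\ell$. Let $J^*$ attain $u(Z_D)$. By Lemma 6(1), some $J\subseteq J^*\cap W_\ell$ attains $u_{W_\ell}(Z_i)$. Therefore
$$y_i\ge\kappa_{Z_i}(J)-\kappa_{Z_{i-1}}(J)=|B_{v_i}\setminus(Z_{i-1}\cup B(J))|.$$
The right side counts at least those draws of $v_i$ that coincide with no other draw of $J^*\cup P$. This subtree costs at most $3b$. Lemma 5(1) thus gives $\sum_iy_i\ge k-3b\ge5k/8$.

Since $\sum_iX_i\le k$ and $G(y)\ge y/2$ on $[0,k]$,
$$F(V)\ge\tfrac12\,\mathbb E\sum_iX_i\ge\tfrac14(1-Dk^{-3})\tfrac{5k}8\ge k/8.$$

*A small sample.* Let $|T|\le k$, and take $H$ from Lemma 5(2). With probability at least $1-k^3/q$, no node of $H$ contains $\omega_1$, so $H\subseteq W_1$. On this event, every $Z\subseteq T\cap B(P)$ satisfies
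$$u_{W_\ell}(Z)\le\kappa_Z(P\cap H)\le2b\quad\text{for all }\ell\ge1.$$
A level $\ell\ge1$ can then be passed only if $\theta_\ell\le2b$. Let $\nu$ be the length of the initial run of $\theta_1,\theta_2,\dots$ with this property. Since $\Pr[\theta_\ell\le2b]\le1/2$, we have $\mathbb E\nu\le1$. Every feasible $Z\subseteq T$ has $g(Z)\le2b+\theta_0+2b\nu$. Because $G(y)\le\min\{y,k/2\}$,
$$F(T)\le m+4b+k^4/(2q)\le3m.\qquad\Box$$

*Proof of the lower bounds in Theorem 2:* Gaps are at least 1, so we may assume that the claimed bounds exceed a large constant. Write $k_*$ for the prescribed bound on the rank. We use two choices of parameters.

*First choice.* Take $h=1$, $K=b$ and $C=\lceil150\log D\rceil$. Then $k=4CD^2$, $\rho=264Dk/n$ and $2^{C/2}\ge11k^5$. So (6) holds whenever $n\ge528Dk$.

Since $Dk=\Theta(D^3\log D)$, the largest admissible $D$ gives the first claim in (b). For (c), take the largest $D$ with $528D\le1/r$ and $k\le k_*$. Put $n=\lceil k/r\rceil$, so that $\lfloor rn\rfloor=k$. This gives
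$$\Gamma(r,k_*)=\Omega\big(\min\{1/r,\sqrt{k_*/\log k_*}\}\big),$$
which proves (c) when $1/r\le k_*^{15}$.

*Second choice.* Take $C=2$ and $K=k$. Then (6) holds whenever $n\ge q^{3h}=k^{15h}$. Given $y\ge k_*^{15}$, put
$$h=\min\Big\{\Big\lfloor\frac{\log y}{15\log k_*}\Big\rfloor,\Big\lfloor\frac{k_*}{16}\Big\rfloor\Big\},\qquad D=\big\lfloor\sqrt{k_*h}/4\big\rfloor.$$
Then $h\le D$ and $k\le16D^2/h\le k_*$, so every $n\ge y$ is admissible. Taking $y=n$ proves the second claim in (b). Taking $y=1/r$ and $n=\lceil k/r\rceil$ proves (c) when $1/r\ge k_*^{15}$. $\Box$

*Remark:* The first choice with $K=k$ needs only $n\ge2112D^2k$. It gives a gap of $\Omega((n/\log n)^{1/4})$ for utilities that are policywise submodular with respect to *every* independence system. For this smaller class, Theorem 2 is nearly tight in $k$, but we leave open where the exponent of $n$ lies in $[1/4,1/3]$. Our lower-bound instances also have very large state spaces, and we do not know whether this is necessary.

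## 6. Applications

We first record what adaptive submodularity gives by itself.

**Proposition 2.** *A monotone adaptive submodular instance has adaptivity gap at most $\min\{k,2\sqrt n\}$. Both bounds are tight up to a constant factor.*

**Application 1: Pool-based Active Learning.** Under any prior on hypotheses, the reduction in version space mass is monotone and policy-adaptive submodular (Fujii and Kashima 2016, Proposition A.1). Theorem 1 therefore applies under any downward-closed restriction on the queries. For example, suppose that labels must be collected along a route of bounded length. Corollary 1 shows that the submodular orienteering algorithm of Chekuri and Pál (2005) competes with the best adaptive route, with only a constant additional loss.

**Application 2: The Case of Independent Items.** With independent states, adaptive submodularity implies policy-adaptive submodularity (Fujii and Kashima 2016, Proposition A.5). Theorem 1 thus contains the constant-gap theorem for monotone stochastic probing over independence systems, with a weaker constant. The example of Bradac et al. (2019) shows that $27/2$ cannot be replaced by a number below 2. We do not know the best constant.

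**Application 3: Adaptive Viral Marketing.** In the independent cascade model with full-adoption feedback, the spread is policywise submodular with respect to every independence system (Tang and Yuan 2021, Proposition 3). Theorem 2 bounds its adaptivity gap by $O(\min\{\sqrt{k\log n},(n\log n)^{1/3}\})$, on every directed graph and under every such constraint. For a cardinality constraint, the bound of de Azevedo and Hennebelle (2026) is stronger. Theorem 2(b) shows that extending their bound to all independence systems would require more than policywise submodularity.

## References

Asadpour, A., H. Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. *Management Science* 62(8).

Balcan, M.-F., N. J. A. Harvey. 2018. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing* 47(3).

Bradac, D., S. Singla, G. Zuzic. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*.

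Chekuri, C., M. Pál. 2005. A recursive greedy algorithm for walks in directed graphs. *FOCS*.

D'Angelo, G., D. Poddar, C. Vinci. 2023. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. *Artificial Intelligence* 318.

de Azevedo, G., U. Hennebelle. 2026. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973.

Esfandiari, H., A. Karbasi, V. Mirrokni. 2021. Adaptivity in adaptive submodularity. *COLT*.

Fujii, K., H. Kashima. 2016. Budgeted stream-based active learning via adaptive submodular maximization. *NIPS*.

Fujii, K., S. Sakaue. 2019. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*.

Golovin, D., A. Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.

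Gupta, A., V. Nagarajan, S. Singla. 2016. Algorithms and adaptivity gaps for stochastic probing. *SODA*.

Gupta, A., V. Nagarajan, S. Singla. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. *SODA*.

Ito, M., A. Saito, T. Nishizeki. 1989. Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan* 72(9).

Russo, D., J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Tang, S. 2019. Price of dependence: Stochastic submodular maximization with dependent items. arXiv:1905.09719.

Tang, S., J. Yuan. 2021. Optimal sampling gaps for adaptive submodular maximization. arXiv:2104.01750.

## Appendix

### Proof of Lemma 1

For (1), policywise submodularity gives a policy restricted to $\mathcal I^R_{\mathrm{dom}(\psi')}$ whose marginal utility on top of $\psi$ is at least $F(R\mid\psi')$. That family is contained in $\mathcal I^R_{\mathrm{dom}(\psi)}$. For (2), select $s$ and then continue optimally in $R$. $\Box$

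### Proof of Lemma 2

Condition on the random bits of $\sigma$, and induct on its depth. Let $s$ be the first item and $o\sim p_s(\cdot\mid\psi)$. Let $\sigma_o^\circ$ be the continuation of $\sigma^\circ$ after the state $o$. It is a simulation on top of $\psi+(s,o)$, and it avoids $\mathrm{dom}(\psi)+s$.

If $s$ is kept, then
$$\Delta(\sigma^\circ\mid\psi)=\Delta(s\mid\psi)+\mathbb E_o\Delta(\sigma_o^\circ\mid\psi+(s,o)).$$
If $s$ is dropped, then policy-adaptive submodularity gives
$$\Delta(\sigma^\circ\mid\psi)=\mathbb E_o\Delta(\sigma_o^\circ\mid\psi)\ge\mathbb E_o\Delta(\sigma_o^\circ\mid\psi+(s,o)).$$
In both cases the induction hypothesis completes the proof. $\Box$

### Proof of Lemma 5

Choose all draws independently and uniformly from $V$.

(1) Adding a zero-cost node to a subtree does not change $c$ and cannot lower $\mathrm{ex}$. So it suffices to consider subtrees that contain all zero-cost children of their nodes. Those of cost $Cj$ correspond to rooted $j$-node subtrees of a $q^h$-ary tree. There are at most $(eq^h)^j$ of them, and each has at most $j\bar m$ draws.

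A violation requires at least $i=\lceil Cj/2\rceil$ draws to repeat earlier draws. Since $j\le2\Lambda/C\le12K/C$, this has probability at most
$$\binom{j\bar m}{i}\Big(\frac{j\bar m}n\Big)^i\le\Big(\frac{2ej\bar m^2}{Cn}\Big)^i\le\rho^{Cj/2}.$$
By (6), the total failure probability is at most $\sum_{j\ge1}(e/11)^j<1/3$.

(2) We may assume $|T|=k$. Start with $H=\emptyset$, and add a violating path to $H$ as long as one exists. If this stops before $t=6k$ paths have been added, then $|H|\le6kD\le k^2$.

Otherwise, some union of $t$ paths has at least $tb$ draws in $T$, out of at most $tk$ draws. For fixed $T$ and fixed paths, this has probability at most
$$\binom{tk}{tb}\Big(\frac kn\Big)^{tb}\le\Big(\frac{ek^2}{bn}\Big)^{tb}\le\rho^{tb},$$
where we used $k\le b\bar m/C$ and $b\le K$. By (6), there are at most $q^{Dt}\le\rho^{-tb/2}$ sequences of $t$ paths.

Also, $\bar m\le2mq^{h-1}$ gives $n\rho\le q^{2h}\le\rho^{-C}$. Hence there are at most $n^k\le\rho^{-2bk}$ sets $T$. The total failure probability is at most $\rho^{bk}\le1/4$.

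Both properties therefore hold with positive probability. $\Box$

### Proof of Lemma 6

We can write $\kappa_Z(J)=|Z\cup B(J)|-m|J|+c(J)$. This is a coverage function plus an additive function, so for all sets $Z_1,Z_2$ and subtrees $J_1,J_2$,
$$\kappa_{Z_1}(J_1)+\kappa_{Z_2}(J_2)\ge\kappa_{Z_1\cup Z_2}(J_1\cup J_2)+\kappa_{Z_1\cap Z_2}(J_1\cap J_2).\tag{7}$$
By Lemma 5(1), whenever $c(J)\le2\Lambda$,
$$\kappa_Z(J)\ge|Z\setminus B(J)|+c(J)/2.\tag{8}$$

(1) The cost bound follows from (8). Let $J$ attain $u_W(Z)$. We claim that $\kappa_{Z'}(J\cup J^*)\ge u(Z')$. If $c(J\cup J^*)\le\Lambda$, this holds by the definition of $u$. Otherwise (8) gives $\kappa_{Z'}(J\cup J^*)>\Lambda/2>u(Z')$. Now (7) gives $\kappa_Z(J\cap J^*)\le\kappa_Z(J)$, so $J\cap J^*$ also attains $u_W(Z)$.

(2) Let $J^*$ attain $u(Z'+e)\le K+1$. By (1), there are subtrees $J_1,J_2\subseteq J^*$ attaining $u_W(Z+e)$ and $u_{W'}(Z')$, respectively. Their union lies in $W'$ and costs at most $\Lambda$, and their intersection lies in $W$. By (7),
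$$u_W(Z+e)+u_{W'}(Z')\ge u_{W'}(Z'+e)+u_W(Z).$$

(3) Let $J^*$ attain $u(Z)$, and let $J\subseteq J^*\cap W$ attain $u_W(Z)$. By (8), $|Z\setminus B(J)|\le k$. For each item of $(Z\cap B(J^*))\setminus B(J)$, mark one node of $J^*$ whose block contains it. Also mark each node of $J^*$ that has a draw coinciding with another draw of $J^*$. There are at most $2\,\mathrm{ex}(J^*)\le2K\le2k$ nodes of the second kind.

Let $J'$ consist of $J$ and all prefixes of the marked nodes. Then
$$Z\setminus B(J')=Z\setminus B(J^*),\qquad\mathrm{ex}(J')=\mathrm{ex}(J^*),\qquad c(J')\le c(J^*).$$
So $J'$ attains $u(Z)$. The marked nodes contain at most $3kD\le k^2$ letters. With probability at least $1-k^2/q=1-k^{-3}$, none of these letters is $\omega$, and then $J'\subseteq W^+$. $\Box$

### Proof of Lemma 7

Suppose that the selected set $Z$ has level $\ell$, put $W=W_\ell$, and let $Z+e$ be small. By Lemma 6(2), the item $e$ is of one of three kinds.

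- It is *idle* if $u_W(e\mid Z)=0$. Selecting it changes neither $g$ nor $Y_Z$.
- It is *plain* if $u(e\mid Z)=1$. Selecting it raises $g$ by one and does not change $Y_Z$.
- It is a *ticket* if $u_W(e\mid Z)=1$ and $u(e\mid Z)=0$. With probability $1-1/m$ it acts like a plain item. With probability $1/m$ it *fires* and reveals a fresh uniform letter.

Call a firing *regular* if $t_{\ell+1}(Z+e)=0$. A regular firing raises both $g$ and the level by exactly one. Every firing raises $g$ by at least one. If $g(Z)<k$, then $u_W(Z+e)\le k$, and Lemma 6(3) shows that a firing is irregular with probability at most $k^{-3}$.

Fix $\psi^a\subseteq\psi^b$, with domains $Z^a\subseteq Z^b$, and fix the family of allowed continuations in Definition 1. If the utility under $\psi^b$ is already $k/2$, no policy gains anything and we are done. So assume that $Z^b$ is small and $g^b=g(Z^b)<k$. Put $g^a=g(Z^a)\le g^b$.

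The shares carry no information beyond the variables $Y_Z$. By backward induction, there is an optimal deterministic policy $\pi^b$ on top of $\psi^b$ that depends only on the current pair $(Z,Y_Z)$ and stops once $g\ge k$. It visits only small sets. This is either our assumption on the independence system, or it follows from $K=k$, since $u\le g<k$ before each selection. We construct an allowed policy $\pi^a$ with $\Delta(\pi^a\mid\psi^a)\ge\Delta(\pi^b\mid\psi^b)$.

*Case 1: $g^a=g^b$.* When the items of $Z^b\setminus Z^a$ are added to $Z^a$ one at a time, each of them is idle. The two sets thus have the same level $\ell$ and reveal the same information about the letters and thresholds. By Lemma 6(2), $u_{W'}(Z^a\cup X)=u_{W'}(Z^b\cup X)$ for every $W'\supseteq W_\ell$ and every continuation $X$ of $\pi^b$. So $\pi^a$ can copy $\pi^b$ and obtain the same gain.

*Case 2: $g^a<g^b$.* If $\pi^b$ selects only idle items, it gains nothing and we are done. Otherwise it selects a non-idle item with probability one, since it is deterministic and idle items do not change $Y_Z$.

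The policy $\pi^a$ maintains a virtual run of $\pi^b$. Using superscripts $a$ and $b$ for the real and the virtual run, it preserves
$$Z^a\subseteq Z^b,\qquad\ell^a\le\ell^b,\qquad W^a\subseteq W^b.\tag{9}$$
These relations hold initially. Suppose that the virtual run calls for $e$.

- If $e$ is idle in the virtual run, add it to the virtual set only.
- If $e$ is plain in the virtual run, it is plain in the real run by Lemma 6(2). Select it.
- If $e$ is a ticket in the virtual run, it is a ticket or plain in the real run by Lemma 6(2). Select it. If it is a real ticket, use its real outcome, including any revealed letter, for the virtual run. Otherwise draw the virtual outcome privately.

At the first irregular firing in either run, $\pi^a$ stops, and the virtual run is completed with independent randomness. Until then, (9) is preserved and $g$ increases by the same amount in both runs. The virtual run has the law of $\pi^b$ on top of $\psi^b$. The real run selects a subset of its items, so $\pi^a$ is allowed.

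Each run has at most $D\le k/8$ firings. With probability at least $1-2Dk^{-3}$ all of them are regular, and both runs raise $g$ by the same integer $x\ge1$. Since $G$ is concave and $g^a<g^b\le k-1$,
$$G(g^a+x)-G(g^a)\ge G(g^b+x)-G(g^b)+1/k.$$
On the remaining event, the real gain falls short of the virtual gain by at most $k/2$. Hence
$$\Delta(\pi^a\mid\psi^a)-\Delta(\pi^b\mid\psi^b)\ge\frac{1-2Dk^{-3}}k-Dk^{-2}>0.\qquad\Box$$

### Proof of Proposition 2

Let $M=\max_{S\in\mathcal I}\bar f(S)$. Every marginal in an optimal run is at most $M$, so $F(V)\le kM$.

Let $X$ be the set of items that an optimal policy selects with probability at least $n^{-1/2}$. Select $X$ first and then run that policy. Monotonicity and adaptive submodularity give $F(V)\le\bar f(X)+\sqrt n\,M$. The function $\bar f$ is monotone and submodular, and hence fractionally subadditive. The set selected on an independent realization therefore has expected value at least $n^{-1/2}\bar f(X)$. Thus $\bar f(X)\le\sqrt n\,M$, and $F(V)\le2\sqrt n\,M$.

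For tightness, take $j$ groups of $j$ items and one extra item. A feasible set is a subset of one group together with, possibly, the extra item. A uniformly random group is *good*, and the state of every item names that group. The utility is the number of selected good items, plus one if any other item is selected.

Every marginal is initially 1. After the first observation, the marginals are known, lie in $\{0,1\}$ and never increase. The utility is thus monotone and adaptive submodular. Selecting the extra item and then the good group yields $j+1$, while every fixed feasible set has expected utility at most 2. Here $k=j+1$ and $n=j^2+1$. $\Box$
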